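# Random ε-nets in convex bodies by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordon, Litvak, Pajor and Tomczak-Jaegermann showed that sufficiently many independent uniform points of a symmetric convex body $K\subset\mathbb R^n$ form, with high probability, an $\varepsilon$-net of $K$ in the norm of $K$. We give a short proof with the constants stated in their theorem: for $0<\varepsilon\le 1$ and $N\ge(4/\varepsilon)^{2n}$ points, the probability of failure is less than $\exp(-(8/\varepsilon)^n/2)$. The proof uses one homothety and Fubini's theorem, and needs no auxiliary net or estimate of covering numbers. Their random embeddings into $\ell_\infty^N$, including the Euclidean case, follow.

*Keywords:* random $\varepsilon$-nets, embeddings into $\ell_\infty^N$, uncovered volume.

## 1 Introduction

Let $K$ be a symmetric convex body in $\mathbb R^n$, let $0<\varepsilon\le1$, and choose $N\ge(4/\varepsilon)^{2n}$ points of $K$ independently and uniformly. The main theorem of Gordon, Litvak, Pajor and Tomczak-Jaegermann ([GLPT], Theorem 3.1) states that these points form an $\varepsilon$-net of $K$ with probability larger than $1-\exp(-(8/\varepsilon)^n/2)$. Applied to the dual ball, it gives a random almost isometric embedding of any $n$-dimensional normed space into $\ell_\infty^N$. The purpose of this note is to simplify its proof.

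For the Euclidean ball one obtains almost Euclidean sections of the cube. Klartag and Moshe ([KM]) recently extended that construction from the cube to arbitrary convex bodies, and obtained polynomial dependence on $1/\varepsilon$ in Dvoretzky's theorem. The related problem of approximating a convex body by the convex hull of random points was treated by Giannopoulos and Milman ([GiM], Proposition 5.3) and, using Vapnik–Chervonenkis theory, by Naszódi ([N]).

The proof in [GLPT] has three ingredients: a lower bound for the measure of small balls, a deterministic net whose size is controlled by a packing argument, and a union bound over that net. The later covering estimates in metric measure spaces ([CGLM]; [RS], Theorem 2.1) follow the same scheme. We keep only the first ingredient. If one point is far from the sample, then a whole ball around it is nearly as far. The probability of failure is therefore controlled by the expected volume of the set of far points, which Fubini's theorem computes. Thus the construction of the net, the bound on its size and the union bound are all replaced by the single inequality (2) below.

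The ideas in this argument are classical. The homothety in Lemma 2.1 is the one used in [GLPT]. The formula for the expected measure of a random set goes back to Robbins ([Rb]). Expected uncovered volume, together with a slight change of radius, appears in Rogers' work on coverings ([Ro]), and the uncovered measure of a sample is studied in [BK] as the missing mass. Salem and Zygmund ([SZ]) bounded a random supremum by integrating over a set on which it is almost attained. Our contribution is only to observe that these devices give the theorem directly, with its stated constants. The constants need some care, since the estimate in the text of [GLPT] loses a factor $2^n$ in the exponent (see Remark 1).

Section 3 contains the proof and the resulting embedding. In Section 4 we recover the results of [GLPT] for the sphere. None of the cited results is used in the proofs.

## 2 Notation and a preliminary estimate

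We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the standard scalar product and norm of $\mathbb R^n$, and $S^{n-1}$ for the unit sphere. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$.

A symmetric convex body is a compact convex set $K=-K$ with non-empty interior. It is the unit ball of a norm $\|\cdot\|_K$, and the unit ball of the dual norm is the polar body $K^0$. Let $\mu$ be the uniform probability measure on $K$, and put
$$B(x,r)=\{y\in K:\ \|y-x\|_K<r\}.$$
A set $\mathcal N\subset K$ is an *$\varepsilon$-net* of $K$ if it meets $B(x,\varepsilon)$ for every $x\in K$. Since we use open balls, our results also hold for the definition with closed balls.

**Lemma 2.1** *Let $K\subset\mathbb R^n$ be a symmetric convex body. For $x\in K$ and $0<r\le1$,*
$$\mu(B(x,r))\ge (r/2)^n. \tag{1}$$

**Proof:** If $z$ is an interior point of $K$, then $\|z-x\|_K<2$, so by convexity $x+\frac r2(z-x)\in B(x,r)$. These points form a set of measure $(r/2)^n$. $\square$

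**Remark.** Equality holds in (1) when $K$ is a cube and $x$ is a vertex.

## 3 Random nets and embeddings of normed spaces

We begin with the main theorem.

**Theorem 3.1** *Let $n\ge1$, $0<\varepsilon\le1$, and let $N\ge(4/\varepsilon)^{2n}$ be an integer. Let $X_1,\dots,X_N$ be independent uniform points of a symmetric convex body $K\subset\mathbb R^n$. Then the probability $p$ that $\mathcal N=\{X_1,\dots,X_N\}$ is not an $\varepsilon$-net of $K$ satisfies*
$$p<\exp\big(-(8/\varepsilon)^n/2\big).$$

**Proof:** Put $\delta=\varepsilon/(8n)$ and consider the random set
$$U=\{y\in K:\ B(y,\varepsilon-\delta)\cap\mathcal N=\emptyset\}.$$
If $\mathcal N$ misses some ball $B(x,\varepsilon)$, then $U\supset B(x,\delta)$ by the triangle inequality. Hence, by Fubini's theorem and two applications of (1),
$$\Big(\frac\delta2\Big)^n p\ \le\ \mathbb E\,\mu(U)\ =\ \int_K\big(1-\mu(B(y,\varepsilon-\delta))\big)^N d\mu(y)\ \le\ \exp\Big(-N\Big(\frac{\varepsilon-\delta}2\Big)^n\Big). \tag{2}$$

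It remains to check the constants. Let $M=(8/\varepsilon)^n$. By Bernoulli's inequality,
$$N\Big(\frac{\varepsilon-\delta}2\Big)^n\ge M\Big(1-\frac1{8n}\Big)^n\ge\frac{7M}8 .$$
Since $16<e^3$, we have $2t<e^{3t/8}$ for all $t\ge8$. Taking $t=1/\delta$ and using $n^2\le8^{n-1}$, we get
$$(2/\delta)^n<e^{3n^2/\varepsilon}\le e^{3M/8}.$$
Thus (2) gives $p<e^{3M/8-7M/8}=e^{-M/2}$. $\square$

**Remark 1.** The argument in [GLPT] uses the lower bound $(\varepsilon/2)^n$ for the measure of a ball of radius $\varepsilon/2$. The valid bound is $(\varepsilon/4)^n$, and it is attained for the cube. With this correction and $N=(4/\varepsilon)^{2n}$, that argument yields
$$p\le(6/\varepsilon)^n\exp\big(-(4/\varepsilon)^n\big),$$
which is weaker than the stated estimate. It does give the stated estimate for $N=(8/\varepsilon)^{2n}$, the value in the abstract of [GLPT]. It can also be repaired for the smaller $N$ by using an auxiliary $\varepsilon/(8n)$-net and a computation like the one above.

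**Remark 2.** If $N=(4/\varepsilon)^{2n}$ is an integer, the exponent in Theorem 3.1 is optimal for the cube up to a factor of $4$. Indeed, the sample misses the $\varepsilon$-ball at a given vertex with probability
$$\big(1-(\varepsilon/2)^n\big)^N\ge\exp\big(-2(8/\varepsilon)^n\big).$$

The usual duality argument now gives Theorem 3.3 of [GLPT]. Our hypothesis on $N$ is equivalent to the condition $n\le \ln N/(2\ln(4/\varepsilon))$ used there.

**Theorem 3.2** *Let $0<\varepsilon<1$ and $N\ge(4/\varepsilon)^{2n}$, and let $K\subset\mathbb R^n$ be a symmetric convex body. Choose $X_1,\dots,X_N$ independently and uniformly in $K^0$, and set $\Gamma x=(\langle x,X_i\rangle)_{i=1}^N$. With probability larger than $1-\exp(-(8/\varepsilon)^n/2)$,*
$$(1-\varepsilon)\|x\|_K\le\|\Gamma x\|_\infty\le\|x\|_K\qquad\text{for all }x\in\mathbb R^n.$$

**Proof:** The upper bound holds because $\pm X_i\in K^0$. By Theorem 3.1, the $X_i$ form an $\varepsilon$-net of $K^0$ with the required probability. On this event, given $x$, choose $z\in K^0$ with $\langle x,z\rangle=\|x\|_K$, and then $i$ with $\|z-X_i\|_{K^0}<\varepsilon$. Then
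$$\langle x,X_i\rangle=\|x\|_K-\langle x,z-X_i\rangle\ge(1-\varepsilon)\|x\|_K.\qquad\square$$

## 4 The Euclidean sphere

From now on $X_1,\dots,X_N$ are independent uniform points of $S^{n-1}$, and $\Gamma x=(\langle x,X_i\rangle)_{i=1}^N$. The proof of Theorem 3.1 used only the triangle inequality and (1), so it carries over once (1) is checked for spherical caps.

**Theorem 4.1** *Let $0<\varepsilon<1$ and $N\ge(4/\varepsilon)^{2n}$. With probability larger than $1-\exp(-(8/\varepsilon)^n/2)$, the points $X_i$ form an $\varepsilon$-net of $S^{n-1}$ in the Euclidean distance, and*
$$(1-\varepsilon)|x|\le\|\Gamma x\|_\infty\le|x|\qquad\text{for all }x\in\mathbb R^n.$$

**Proof:** Let $\mu$ now be the uniform probability measure on $S^{n-1}$. For $x\in S^{n-1}$ and $0<r\le1$, let $B(x,r)=\{y\in S^{n-1}:|y-x|<r\}$. If $n=1$, then $\mu(B(x,r))=1/2\ge r/2$.

Let $n\ge2$ and put $\lambda=2r/\pi\in[r/2,1]$. The set $B(x,r)$ contains the cap of angular radius $r$ about $x$. By concavity, $\sin\lambda t\ge\lambda\sin t$ on $[0,\pi/2]$. Therefore
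$$\mu(B(x,r))\ge\frac{\int_0^r\sin^{n-2}t\,dt}{\int_0^{\pi}\sin^{n-2}t\,dt}
=\frac{\lambda\int_0^{\pi/2}\sin^{n-2}(\lambda t)\,dt}{2\int_0^{\pi/2}\sin^{n-2}t\,dt}
\ge\frac{\lambda^{n-1}}2\ge\Big(\frac r2\Big)^n .$$
So (1) holds, and the proof of Theorem 3.1 applies with $S^{n-1}$ in place of $K$. The bounds on $\Gamma$ follow as in Theorem 3.2, with $z=x/|x|$ for $x\neq0$. $\square$

To compare $\|\Gamma x\|_\infty$ with $|\Gamma x|$ we use the second moment argument of [GLPT], Lemma 4.2, written here as a sum of variances.

**Lemma 4.2** *Let $0<\varepsilon<1$ and $N\ge1$. With probability at least $1-n^2/(\varepsilon^2N)$,*
$$(1-\varepsilon)|x|\le\sqrt{n/N}\,|\Gamma x|\le(1+\varepsilon)|x|\qquad\text{for all }x\in\mathbb R^n.$$

**Proof:** The matrices $Y_i=nX_iX_i^{\mathsf T}-I$ are independent, have mean zero, and satisfy $\|Y_i\|_{HS}^2=n^2-n$. Their average is $T=\frac nN\Gamma^{\mathsf T}\Gamma-I$, so $\mathbb E\|T\|_{HS}^2=(n^2-n)/N$. By Markov's inequality, $\|T\|_{HS}\le\varepsilon$ with the required probability. On this event,
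$$\Big|\frac nN|\Gamma x|^2-|x|^2\Big|=|\langle Tx,x\rangle|\le\varepsilon|x|^2$$
for all $x$. The claim follows since $1-\varepsilon\le\sqrt{1-\varepsilon}$ and $\sqrt{1+\varepsilon}\le1+\varepsilon$. $\square$

The last statement contains Theorem 4.3 of [GLPT], which has $\varepsilon^{2n-4}$ in place of $\varepsilon^{2n-2}$.

**Theorem 4.3** *Let $n\ge2$, $0<\varepsilon<1$ and $N\ge(4/\varepsilon)^{2n}$. With probability larger than*
$$1-n^2\varepsilon^{2n-2}/16^n-\exp\big(-(8/\varepsilon)^n/2\big)\ \ge\ 1-e^{-n},$$
*every $x\in\mathbb R^n$ satisfies*
$$\frac{1-\varepsilon}{1+\varepsilon}\,|\Gamma x|\le\sqrt{\frac Nn}\,\|\Gamma x\|_\infty\le\frac1{1-\varepsilon}\,|\Gamma x|.$$

**Proof:** Both inequalities hold on the intersection of the events in Theorem 4.1 and Lemma 4.2. This intersection has the stated probability because $n^2/(\varepsilon^2N)\le n^2\varepsilon^{2n-2}/16^n$. Finally, $n^2\le4^n$ and $8^n\ge8n$, so the two error terms add up to at most
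$$4^{-n}+e^{-4n}\le\big(1/4+e^{-4}\big)^n<e^{-n}.\qquad\square$$
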